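\documentclass[aps,reprint,amssymb,prx]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A square-root law for information propagation\\along inhibitory cascades across timescales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent In a multilayer system, the ordering of the timescales decides which layers share information. We ask how far that information can travel, and how wide a range of timescales this takes. We consider a static bit feeding a cascade of $N$ two-node layers that differ only in their timescales. Each layer regulates the next through triadic interactions and flips spontaneously at a relative rate $w$. When all timescales are infinitely separated, the mutual information between the two ends decays exponentially in $N$, whatever their ordering. For activating regulation it does so for every choice of timescales. For inhibitory regulation with unequal switching strengths, we prove that finite ratios between timescales can correct errors. For every $\varepsilon>0$, timescales spanning a factor of order $N^{1/2+\varepsilon}$ keep the error probability below a fixed multiple of $w$, for all $N$ and all $w$, with a response time linear in $N$. A weak-noise bound shows that this guarantee requires a span of order at least $N^{1/2}$.
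\end{abstract}

\maketitle

\noindent Signals in living and engineered systems often cross many noisy stages before they are read, and these stages rarely work at the same speed. Nicoletti and Busiello described such systems as multilayer networks in which the nodes of one layer regulate the links of another \cite{NB}. For infinitely separated timescales, they showed that information arises where a slow layer regulates a faster one, and that it is then relayed along suitable paths. This picture has since been extended to Gaussian and more general processes \cite{NBgauss,NBreview} and to information rates \cite{Raiola}. It identifies the paths that carry information, but does not say how long such a path can be.

There are good reasons to expect a short range. Information decays exponentially along a Markov chain of noisy bits \cite{ES}. Periodic one-dimensional arrays of noisy two-state units with attractive or repulsive nearest-neighbor rates have a unique stationary state \cite{Gray}, and ergodicity is known for many other homogeneous rules \cite{GM}. The classical remedies use more elaborate units: rules that vary in space and time \cite{Tsirelson}, very large state spaces \cite{Gacs}, or relays that store and decode messages \cite{RS,LS}. On the other hand, a slow and accurate component can recover information by averaging over a fast and noisy one \cite{FH}, and nested timescales can sharpen a response \cite{OH}.

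Here, all layers have two nodes, the same regulation and the same relative noise, and only their speeds may be chosen. We show that this freedom is enough to carry almost a full bit over any distance, provided that the regulation is inhibitory and asymmetric and the noise is weak. The effect disappears when all timescales are infinitely separated. We also find its cost. If the error is to stay proportional to the noise, uniformly in the length, then the ratio of the slowest to the fastest timescale must grow with the length, and the optimal exponent is $1/2$.

\section*{Information along a cascade}
\noindent A source $x_0\in\{0,1\}$ is uniformly distributed and static, so that it plays the role of the slowest layer. It feeds $N$ layers with states $x_\mu\in\{0,1\}$ and timescales $\tau_\mu$. In the \emph{inhibitory cascade}, the transition rates are
\begin{equation}
\label{eq:rates}
\omega_\mu^{0\to1}=\frac{w+a(1-x_{\mu-1})}{\tau_\mu},\quad
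\omega_\mu^{1\to0}=\frac{w+b\,x_{\mu-1}}{\tau_\mu}.
\end{equation}
These are additive triadic interactions in the sense of Ref.~\cite{NB}, with strengths $a,b>0$ and noise $w>0$. In the \emph{activating cascade}, $x_{\mu-1}$ and $1-x_{\mu-1}$ are exchanged. Multiplying all rates by a constant does not change the stationary state, so we set $\min(a,b)=1$.

In the inhibitory case, let $y_\mu=x_\mu$ for even $\mu$ and $y_\mu=1-x_\mu$ for odd $\mu$. Each layer then tries to copy the previous one, with rates
\begin{equation}
\label{eq:gauge}
0\to1:\ \frac{w+u_\mu y_{\mu-1}}{\tau_\mu},\quad
1\to0:\ \frac{w+d_\mu(1-y_{\mu-1})}{\tau_\mu},
\end{equation}
where $(u_\mu,d_\mu)=(a,b)$ for even $\mu$ and $(b,a)$ for odd $\mu$. The activating cascade has the same form with $y_\mu=x_\mu$ and $(u_\mu,d_\mu)=(a,b)$ throughout.

We study the stationary mutual information $I_{0N}$ between the two ends, in bits, and the stationary error probability $e(w)=\Prob(y_N\neq y_0)$. Fano's inequality gives $I_{0N}\ge1-h(e)$, where $h$ is the binary entropy. The resource we count is the \emph{spread} $T=\tau_{\max}/\tau_{\min}$ of the timescales of layers $1,\dots,N$.

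Two layers already show what the timescales can do. Switch off the noise, and send a long pulse of ones through an odd and an even inhibitory layer, with timescales $\tau$ and $\tau'$. Its leading edge is delayed on average by $\tau/b+\tau'/a$, and its trailing edge by $\tau/a+\tau'/b$. The difference between the two delays is
\begin{equation}
\label{eq:drift}
(\tau'-\tau)\left(\frac1b-\frac1a\right),
\end{equation}
and it has the opposite sign for a pulse of zeros. If $a\neq b$, the timescales thus select which kind of pulse is eroded. In an activating cascade, the sign of the erosion is fixed by $a$ and $b$ alone.

\section*{Cascades that lose information}
\noindent We first identify the regimes in which the range is finite. All proofs are given in the Methods.

\medskip
\noindent\textbf{Theorem 1.} \emph{(i) Suppose that all timescales are infinitely separated, so that the stationary state is the factorized distribution of Ref.~\cite{NB}. For both cascades and every ordering of $\tau_1,\dots,\tau_N$,}
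\begin{equation}
\label{eq:separated}
I_{0N}\le\left(\frac{\sqrt{(w+a)(w+b)}-w}{\sqrt{(w+a)(w+b)}+w}\right)^{N}.
\end{equation}
\emph{(ii) For the activating cascade, and for the inhibitory cascade with $a=b$, every choice of timescales gives}
\begin{equation}
\label{eq:additive}
I_{0N}\le\left(1-\frac{w}{\max(a,b)+2w}\right)^{N}.
\end{equation}

In both cases, information is lost within a number of layers of order $1/w$ at weak noise. A periodic sequence of timescales fails as well. Gray proved that a spin system on $\mathbb Z$ with strictly positive, periodic, attractive or repulsive nearest-neighbor rates has only one invariant measure \cite{Gray}. Moving the source to $-\infty$ produces an invariant measure for either value of $x_0$, so $I_{0N}\to0$. What remains is asymmetric inhibition with an aperiodic sequence of timescales, some of which stay comparable.

\section*{The square-root law}
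\noindent A single layer has $e(w)\le w$. We call a choice of timescales \emph{$K$-faithful} if
\begin{equation}
\label{eq:faithful}
I_{0N}\ge1-h(Kw)\qquad\text{for all }0<w\le\frac1{2K}.
\end{equation}
The whole cascade then obeys the bound for one layer, with the noise multiplied by $K$. Our main result is that $K$ can be independent of the length.

\medskip
\noindent\textbf{Theorem 2.} \emph{Consider the inhibitory cascade with $a\neq b$, and let $\varepsilon>0$. There is a constant $K=K(a,b,\varepsilon)$ such that, for every $N$, there are timescales}
\begin{equation}
1\le\tau_\mu\le KN^{1/2+\varepsilon},
\end{equation}
\emph{independent of $w$, for which}
\begin{equation}
\label{eq:main}
e(w)\le Kw\qquad\text{for all }w>0.
\end{equation}
\emph{In particular, they are $K$-faithful. Moreover, from any initial state and at all times $t\ge KN$,}
\begin{equation}
\label{eq:response}
\Prob\big(y_N(t)\neq y_0\big)\le Kw+\exp\left(-\frac{t}{KN^{1/2+\varepsilon}}\right).
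\end{equation}

Eq.~\eqref{eq:main} holds at fixed noise, so it covers cascades arbitrarily longer than $1/w$. The exponent cannot be lowered below $1/2$.

\medskip
\noindent\textbf{Theorem 3.} \emph{For both cascades and every choice of timescales,}
\begin{equation}
\label{eq:lower}
\lim_{w\to0}\frac{e(w)}{w}\ge\frac14\sum_{\mu=1}^N\left(\frac{\tau_\mu}{\tau_{\max}}\right)^2 .
\end{equation}
\emph{Every $K$-faithful choice has spread $T\ge\sqrt{N/4K}$.}
\medskip

Let $T_K(N)$ be the infimum of the spreads of $K$-faithful inhibitory cascades of length $N$, at fixed $a\neq b$. For large $K$, Theorem 3 and the construction below give
\begin{equation}
\label{eq:law}
\sqrt{\frac{N}{4K}}\ \le\ T_K(N)\ \le\ K\,N^{\frac12+O\left(\frac{\ln\ln K}{\ln K}\right)} .
\end{equation}
Asymptotically, each decade of timescales buys almost two decades of length.

\section*{Hierarchical timescales and error correction}
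\noindent We write a sequence of timescales as a word, with powers denoting repetition. Fix a large odd integer $M$, and set
\begin{equation}
L=\lceil(\ln M)^2\rceil,\qquad\lambda=100L^2\sqrt M .
\end{equation}
The \emph{filter} at scale $\tau$ is the word of $6L$ layers
\begin{equation}
F(\tau)=(\tau,2\tau)^{L}\,(2\tau,\tau)^{2L}.
\end{equation}
By Eq.~\eqref{eq:drift}, its first part erodes one kind of pulse and stretches the other. Its second part is twice as long and does the opposite. Short isolated pulses of either kind are therefore removed with high probability. We define
\begin{equation}
\label{eq:words}
W_0=(1),\qquad W_{k+1}=(W_k)^M\,F(\lambda^{k+1}/100),
\end{equation}
and use the last $N$ layers of $W_k$, with $k$ the least integer such that $M^k\ge N$. Each step multiplies the length by at least $M$ and the slowest timescale by at most $\lambda=M^{1/2+o(1)}$. Only $O(\log N)$ distinct timescales occur. Since $W_k$ is a prefix of $W_{k+1}$, the words also define a single infinite cascade in which Eq.~\eqref{eq:main} holds at the end of every $W_k$.

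Three facts make the construction work. (i) A filter removes the errors of the faster layers before it, and its own noise does not grow with its scale. (ii) Each $W_k$ has odd length, so consecutive copies exchange the roles of rising and falling edges. Their mean delays then cancel exactly, including all corrections due to noise. (iii) What is left is diffusive. Across $M$ copies, an error widens by a factor of about $\sqrt M$, and the next filter need only be slower by about that factor.

The main difficulty lies in (ii). An uncontrolled mismatch between the two delays would be multiplied by $M$ at each step, while the timescales grow only by $\lambda\ll M$. One-sided estimates on the edges are therefore not enough. We show that a noisy block turns a sharp edge into an exactly sharp edge with high probability, and we recenter on its true mean delay at every level.

Several ingredients have precedents. Decoders placed at hierarchical positions appear in Refs.~\cite{Tsirelson,LS}, and the removal of isolated faults scale by scale follows Ref.~\cite{Gacs}. Edges in monotone dynamics are central to Ref.~\cite{Gray}. The filter is a stochastic analogue of morphological opening and closing \cite{Serra}, and unequal inverters are used to shrink pulses in electronics \cite{CLW}. A spacing slightly above the square root of the length separates successive bits in erasure relays \cite{CW}, where no false symbols arise. To our knowledge, it was not known that timescales alone make noisy two-state relays reliable over any distance.

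\section*{Discussions}
\noindent The ordering of the timescales does not determine the range of information propagation. With infinite separation, every ordering loses information exponentially along the cascade. With finite ratios, the same weakly noisy, asymmetric inhibitory layers can deliver almost one bit at any distance, in a time proportional to that distance. Reliable transmission at positive speed is the subject of the information velocity problem \cite{RS,LS}. Here it is achieved by relays that hold one unreliable bit each and share no clock.

Our constants are large and have not been optimized. The cancellation in (ii) uses the fact that the layers are identical up to their timescales, and we make no claim about layers with different regulation strengths. The proof of Theorem 2 does allow two different spontaneous rates in Eq.~\eqref{eq:rates}, with $w$ the larger one.

Finally, Theorem 3 comes from the weak-noise limit. It settles the exponent for cascades that satisfy Eq.~\eqref{eq:faithful} at all small noise levels. It does not exclude that timescales tuned to one fixed $w$ could retain some information with a smaller spread, and we leave this question open.

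\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Methods}

\noindent\textbf{Infinitely separated timescales.}
Let $\Delta$ be the absolute difference between $\Prob(y_N=1|y_0=1)$ and $\Prob(y_N=1|y_0=0)$. The channel from $y_0$ to $y_N$ can be simulated from an erasure channel that transmits with probability $\Delta$, so $I_{0N}\le\Delta$.

For a chain, the distribution of Ref.~\cite{NB} is the following Bayesian network. The only parent of layer $\mu$ is the nearest slower layer $\nu$ upstream of it. Given $y_\nu$, the state $y_\mu$ has the stationary law of the rates \eqref{eq:gauge}, averaged over the conditional law of $y_{\mu-1}$.

When all layers in $(\nu,k]$ are faster than $\nu$, let $P_{\nu k}$ be the stochastic matrix of $y_k$ given $y_\nu$, with $P_{\nu\nu}$ the identity. Let $\mu$ be the slowest layer in $(\nu,k]$. Then $P_{\nu k}=P_{\nu\mu}P_{\mu k}$. The stationary probability of either state of a two-state chain is proportional to the rate of entering it, so $P_{\nu\mu}$ is obtained by normalizing the rows of
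\[
P_{\nu,\mu-1}R_\mu,\qquad R_\mu=\begin{pmatrix}w+d_\mu&w\\ w&w+u_\mu\end{pmatrix}.
\]
Birkhoff's contraction coefficient
\[
\kappa(P)=\frac{|\sqrt{P_{00}P_{11}}-\sqrt{P_{01}P_{10}}|}{\sqrt{P_{00}P_{11}}+\sqrt{P_{01}P_{10}}}
\]
is submultiplicative on positive matrices \cite{Seneta}, equals $1$ for the identity, and is unchanged by rescaling rows. Hence $\kappa(P_{\nu k})\le\kappa(P_{\nu,\mu-1})\kappa(R_\mu)\kappa(P_{\mu k})$. Induction on $k-\nu$ gives $\kappa(P_{0N})\le\prod_\mu\kappa(R_\mu)$, which is the right side of Eq.~\eqref{eq:separated}. For a stochastic matrix the denominator of $\kappa$ is at most $1$, by the Cauchy--Schwarz inequality. Thus $\Delta=|\det P_{0N}|\le\kappa(P_{0N})$, proving Theorem 1(i).\\

\noindent\textbf{Graphical construction.}
We place four independent Poisson processes of marks on the time axis of each layer. At an \emph{up mark}, of rate $u_\mu/\tau_\mu$, the state becomes $\max(y_\mu,y_{\mu-1})$. At a \emph{down mark}, of rate $d_\mu/\tau_\mu$, it becomes $\min(y_\mu,y_{\mu-1})$. Two kinds of \emph{noise marks}, each of rate $w/\tau_\mu$, set it to $0$ and to $1$. This realizes Eq.~\eqref{eq:gauge}, and every update is nondecreasing in its arguments.

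Without noise, a pulse of ones on $[l,r)$ in a background of zeros evolves as follows. Let $l'$ be the first up mark after $l$ on the next layer, and $r'$ the first down mark after $r$. The pulse becomes $[l',r')$ if $l'<r$, and dies otherwise. The delays
\begin{equation}
\label{eq:delays}
U_\mu=l'-l,\qquad D_\mu=r'-r
\end{equation}
are independent exponentials with means $\tau_\mu/u_\mu$ and $\tau_\mu/d_\mu$. They are also independent across layers. For a pulse of zeros, their roles are exchanged.\\

\noindent\textbf{Activating and symmetric cascades.}
In Theorem 1(ii) we have $(u_\mu,d_\mu)=(a,b)$ for all $\mu$. Exchanging the two states if needed, assume $a\ge b$. The same rates are realized by the noise marks, marks of rate $b/\tau_\mu$ that copy $y_{\mu-1}$, and up marks of rate $(a-b)/\tau_\mu$. Tracing these updates backward expresses $y_N(0)$ as a maximum of values supplied by noise marks and possibly by the source. It depends on the source only if this exploration enters every layer and meets no mark that sets the state to $1$.

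Reveal the layers in the order $N,N-1,\dots,1$. The latest time at which the exploration enters layer $\mu$ is determined by the layers already revealed. The last mark of layer $\mu$ before that time sets the state to $1$ with conditional probability $w/(a+2w)$. Hence $\Delta\le[1-w/(a+2w)]^N$, proving Theorem 1(ii).\\

\noindent\textbf{The weak-noise bound.}
Fix the timescales, and let $e_v(w)$ be the error probability given $y_0=v$. At $w=0$, the configuration with all layers equal to $v$ is absorbing and is reached from every state. For small $w$, excursions from it start with a flip of layer $m$ at rate $w/\tau_m$. Their durations have uniform exponential tails, and their laws converge to the noise-free ones. The renewal-reward theorem gives
\[
e_v(w)=\chi_vw+o(w),\qquad\chi_v=\sum_{m=1}^N\frac{\E\,\ell_m}{\tau_m},
\]
where $\ell_m$ is the length at layer $N$ of the pulse born in layer $m$, and is zero if that pulse dies.

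Take $v=0$. With independent delays as in Eq.~\eqref{eq:delays}, define
\begin{gather*}
Z_k=\sum_{\mu\le k}(D_\mu-U_\mu),\qquad V_k=Z_k-D_k,\\
H_m=\max_{m\le k\le N}(Z_N-V_k),\qquad H_{N+1}=0 .
\end{gather*}
The pulse born in layer $m$ starts with length $D_m$. While alive, it has length $Z_k-V_m$ at layer $k$, and it survives the step to layer $k$ exactly when $V_k>V_m$. Thus $\ell_m$ has the law of $H_m\one\{H_m>H_{m+1}\}$.

Write $Z_N-V_m=(Z_N-Z_m)+D_m$. We have $Z_N-Z_m\le H_{m+1}$, and $D_m$ is independent of the pair $(Z_N-Z_m,H_{m+1})$. Given this pair and the event $H_m>H_{m+1}$, the overshoot $H_m-H_{m+1}$ is therefore exponential with mean $\delta=\tau_m/d_m$. Such a variable $O$ satisfies $\E[(H+O)^2-H^2]=2\delta\,\E[H+O]$ for every constant $H$. Consequently,
\[
\chi_0=\sum_{m=1}^N\frac{d_m}{2\tau_m^2}\,\E[H_m^2-H_{m+1}^2]\ \ge\ \frac{\E H_1^2}{2\tau_{\max}^2},
\]
where we used $d_m\ge1$. Moreover, $H_1\ge\max(Z_N,0)$. For $v=1$ the same argument applies with $U$ and $D$ exchanged, which replaces $Z_N$ by $-Z_N$. Adding the two bounds,
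\[
\chi_0+\chi_1\ge\frac{\E Z_N^2}{2\tau_{\max}^2}\ge\frac{\mathrm{Var}\,Z_N}{2\tau_{\max}^2}\ge\frac{\sum_\mu\tau_\mu^2}{2\tau_{\max}^2}.
\]
This is Eq.~\eqref{eq:lower}, since $e(w)/w\to\chi=(\chi_0+\chi_1)/2$.

As $w\to0$, the conditional entropy $1-I_{0N}$ of $y_0$ given $y_N$ equals $(\chi+o(1))\,w\log_2(1/w)$, while $h(Kw)=(K+o(1))\,w\log_2(1/w)$. So $K$-faithfulness forces $K\ge\chi\ge N/4T^2$, proving Theorem 3.\\

\noindent\textbf{Blocks and paths.}
The rest of the Methods proves Theorem 2. A \emph{block} is a word of timescales occupying consecutive layers. We renumber them $1,\dots,n$, and call layer $0$ the input and layer $n$ the output. Moving a block by an odd number of layers exchanges $u_\mu$ and $d_\mu$, which is the same as exchanging the states $0$ and $1$. We call this the \emph{mirror symmetry}.

Let $Q$ be a region consisting of one time interval on each of the layers $1,\dots,n$. A \emph{solution in $Q$} is a family of right-continuous, piecewise constant binary trajectories $y_0,\dots,y_n$ that, within $Q$, change only at marks and obey the update at every mark. Outside $Q$ they are arbitrary. A \emph{global} solution obeys the rules at all times. It is determined by its input, because every layer has noise marks at arbitrarily early times. For a constant input it is the stationary process.

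A \emph{path} runs backward in time along a layer and, at some marks, steps to the preceding layer. It occupies one time interval on each layer it visits, and consecutive intervals share an endpoint. Two disjoint paths therefore keep their temporal order from one layer to the next.

\medskip
\noindent\textbf{Lemma 1.} \emph{Let $y,y'$ be solutions in $Q$ with $(y,y')=(1,0)$ at a point of $Q$. Then some path from that point leaves $Q$, possibly by reaching the input, and has $(y,y')=(1,0)$ throughout.}

\emph{Proof.} Nothing changes between marks. A mark that produces the values $(1,0)$ is not a noise mark. Since its update is nondecreasing, one of its two arguments also has the values $(1,0)$, and we follow that argument. The path cannot stay in one layer of $Q$ forever, because it cannot pass a noise mark. $\square$
\medskip

In particular, solutions that are ordered outside $Q$ are ordered inside it.\\

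\noindent\textbf{Cells and wires.}
We equip a block with a scale $s>0$ and deterministic shifts $\sigma_0=0,\sigma_1,\dots,\sigma_n$. The \emph{position} of time $t$ on layer $\mu$ is $t-\sigma_\mu$. The \emph{strip} over an interval consists of the points of layers $1,\dots,n$ whose position lies in that interval. For $j\in\mathbb Z$, \emph{cell} $j$ has three parts. Its \emph{tube} is the strip over $[(j-1)s,(j+1)s)$. Its \emph{entrance} consists of the same positions on the input. Its \emph{exit} consists of the positions $[(j-\frac12)s,(j+\frac12)s)$ on the output.

A cell is \emph{good} if every solution in its tube that is constant on the entrance takes the same value on the exit. Otherwise it is \emph{bad}. By monotonicity, it suffices to test two solutions. The first, $\overline y$, equals $0$ on the entrance and $1$ elsewhere outside the tube. The second, $\underline y$, has the opposite boundary values. Goodness thus depends only on the marks in the tube. Cells whose indices differ by at least two have disjoint tubes, and all cells have the same probability of being bad.

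\medskip
\noindent\textbf{Lemma 2.} \emph{From any point of the exit of a good cell, a path runs inside the tube to the entrance with the following property. Every solution in the tube with a constant value $v$ on the entrance equals $v$ along the path.}

\emph{Proof.} At the given point, $(\underline y,\overline y)=(1,0)$. Outside the tube, these values occur only on the entrance, so the path of Lemma 1 ends there. A solution with $v=0$ lies below $\overline y$, and a solution with $v=1$ lies above $\underline y$. $\square$
\medskip

We call such a path a \emph{wire}. A path that starts between two wires and meets neither stays between them.

Fix a constant input $v$. An \emph{error} is an output point at which the global solution differs from $v$. For $q\ge1$, let $\mathcal R_q$ be the event that cells $0$ and $q+1$ are good, cells $1,\dots,q$ are bad, and one of their exits contains an error. This event depends only on the marks in the strip over $[-s,(q+2)s)$. Indeed, two solutions in this strip with input $v$ agree on the wires of cells $0$ and $q+1$. By Lemma 1, they agree between the wires as well.\\

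\noindent\textbf{Sharp edges.}
Consider the global solution with the rising input $\one_{[t,\infty)}$. Let $\xi^\uparrow(t)$ be the least $z\in[-2s,2s]$ for which its output at position $t+z$ equals $1$, and set $\xi^\uparrow(t)=2s$ if there is none. Define $\xi^\downarrow(t)$ by exchanging $0$ and $1$. The laws of these two variables do not depend on $t$.

\medskip
\noindent\textbf{Lemma 3.} \emph{Let $r-l\ge4s$, and suppose that all cells whose exits meet $[l-2s,r+2s]$ are good. Let $y$ be a solution in the strip over $[l-4s,r+4s)$. If its input is $0$ on $[l,r)$, its output is $0$ at the positions}
\[
[\,l+\xi^\downarrow(l),\ r+\xi^\uparrow(r)\,).
\]
\emph{If its input is $1$ on $[l,r)$, its output is $1$ at the positions $[\,l+\xi^\uparrow(l),\ r+\xi^\downarrow(r)\,)$.}

\emph{Proof.} Let $\zeta$ be the global solution whose input rises at $t\in\{l,r\}$. We first show that its output is nondecreasing on the positions $[t-2s,t+2s]$. Suppose that it is $1$ at $z$ and $0$ at $z'>z$. By goodness, the global solution with input $0$ vanishes at $z$. Lemma 1 then gives a path from $z$ on which $\zeta=1$, and this path reaches the input at a time $\ge t$. Comparison with the constant input $1$ gives a path from $z'$ on which $\zeta=0$, which reaches the input at a time $<t$. The two paths are disjoint and exchange their order, which is impossible. Likewise, a falling input gives a nonincreasing output.

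Now let $y$ have input $0$ on $[l,r)$. If the exit of a cell contains the position $z$, its tube and entrance lie within distance $3s/2$ of $z$. Hence $y=0$ at the output positions $[l+2s,r-2s]$ and on the wires that start there. Let $\zeta$ rise at $r$, so that $\zeta=1$ on the wire from $r+2s$. A path with $(y,\zeta)=(1,0)$ meets neither this wire nor the wire from $r-2s$. If it started between them, it would reach the input at a time $\ge l$, where $y\le\zeta$. By Lemma 1, $y\le\zeta$ at the output positions $[r-2s,r+2s]$. Thus $y=0$ on $[r-2s,r+\xi^\uparrow(r))$.

In the same way, on $[l-2s,l+2s]$ the output of $y$ lies below that of the global solution falling at $l$. The latter is nonincreasing there, so it vanishes on $[l+\xi^\downarrow(l),l+2s]$. This proves the first claim. The second follows by exchanging $0$ and $1$. $\square$\\

\noindent\textbf{The induction.}
Take $M$ large in terms of $a$ and $b$. We use that $5\lambda\le M$, that fixed powers of $L$ are $o(\sqrt M)$, and that $e^{-\alpha L}$ decays faster than any power of $M$ for fixed $\alpha>0$. None of these requirements involves $k$ or $w$. Assume that $w\le M^{-13}$.

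We show that each $W_k$ has shifts, which may depend on $w$, such that at the scale $s_k=L\lambda^k$
\begin{align}
\Prob(\text{a given cell is bad})&\le M^{-12},\label{eq:H1}\\
\Prob(\mathcal R_q)&\le wM^{8-2q}\label{eq:H2}
\end{align}
for all $q\ge1$ and both constant inputs. By mirror symmetry, these bounds then hold with the same shifts wherever the block is placed.

For $W_0$, take $\sigma_1=0$. Cell $0$ is good if its tube has no noise mark and $[-L,-L/2)$ contains both an up mark and a down mark. This fails with probability at most $4Lw+2e^{-L/2}\le M^{-12}$. We check Eq.~\eqref{eq:H2} for $W_0$ below, along with the inductive step.

Assume both bounds for $W_k$, which has odd length $n$. We write
\[
s=s_k,\qquad s'=L\sqrt M\,s,\qquad S=100Ls'=s_{k+1}.
\]
With $W'=(W_k)^M$, Eq.~\eqref{eq:words} reads $W_{k+1}=W'F(s')$.\\

\noindent\textbf{Repeating a block.}
Let $\xi_i^\uparrow,\xi_i^\downarrow$ be the edge variables of the $i$th copy of $W_k$. Since $n$ is odd, $\xi_{i+1}^\uparrow$ has the law of $\xi_i^\downarrow$, and $\xi_{i+1}^\downarrow$ has the law of $\xi_i^\uparrow$. Hence
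\[
\bar\xi=\tfrac12\big(\E\xi_i^\uparrow+\E\xi_i^\downarrow\big)\in[-2s,2s]
\]
does not depend on $i$. Give $W'$ the scale $s'$ and the shifts
\begin{equation}
\label{eq:shifts}
\sigma'_{(i-1)n+\mu}=(i-1)(\sigma_n+\bar\xi)+\sigma_\mu+\bar\xi,\quad1\le\mu\le n.
\end{equation}
For copy $i$, we measure time from $\sigma'_{(i-1)n}$. Its own positions then agree with those of $W'$ on its input, and exceed them by $\bar\xi$ on its other layers.

Starting from $r_0=-l_0=\frac34s'$, define
\begin{align*}
l_i&=l_{i-1}+\xi_i^\downarrow(l_{i-1})-\bar\xi,\\
r_i&=r_{i-1}+\xi_i^\uparrow(r_{i-1})-\bar\xi,
\end{align*}
and two further walks with the arrows exchanged. In each walk, the starting point of step $i$ depends only on the earlier copies. The increments are therefore independent. Each ranges over an interval of length $4s$, and the means of any two consecutive increments sum to zero. Every partial sum thus has mean at most $2s\le s'/16$ in absolute value.

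Hoeffding's maximal inequality \cite{Hoeffding} bounds the probability that some partial sum deviates from its mean by $x$ or more by $2\exp(-x^2/8Ms^2)$. We take $x=s'/16$. All four walks then stay within $s'/8$ of their starting points, except with probability $8e^{-L^2/2048}$.

Suppose that they do, and that in every copy all cells whose exits meet $[-s',s']$ are good. There are at most $M^2/2$ such cells in total. Since $4s+|\bar\xi|\le s'/8$, the strips needed for Lemma 3 lie in the tube of cell $0$ of $W'$. Consider a solution in this tube that vanishes on its entrance. By induction on $i$, it vanishes at the positions $[l_i,r_i)$ on the output of copy $i$. The last of these intervals contains the exit $[-s'/2,s'/2)$. The other two walks treat the input $1$, so the cell is good. By Eq.~\eqref{eq:H1},
\begin{equation}
\label{eq:repeat}
\Prob(\text{a given cell of }W'\text{ is bad})\le M^{-10}.
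\end{equation}

\noindent\textbf{Appending a filter.}
Give $W_{k+1}$ the scale $S$, and give every layer of $F(s')$ the last shift of $W'$. The tube of cell $0$ of $W_{k+1}$ contains the tubes of the cells $|j|<100L$ of $W'$. We call these its \emph{subcells}. We say that the filter \emph{succeeds} for this cell if three conditions hold.

(a) The filter has no noise mark in the tube.

(b) Each of the position intervals $[-99Ls',-75Ls']$ and $[-74Ls',-50Ls']$ contains a time-ordered sequence of up marks, one on each successive layer of the filter. Each also contains such a sequence of down marks.

(c) For every union $J$ of the exits of four consecutive subcells, a pulse of either kind on $J$ dies within the filter under the noise-free dynamics.

Condition (a) fails with probability at most $2400L^2w$. A sequence in (b) is missing only if a sum of $6L$ independent exponentials, each of mean at most $2s'$, exceeds $24Ls'$. By Chernoff's bound, this has probability at most $e^{-\alpha L}$ for some $\alpha>0$.

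For (c), let $\gamma=|1/a-1/b|>0$, and continue both ends of the pulse by Eq.~\eqref{eq:delays} whether or not it has died. The pulse is dead once their difference is nonpositive. By Eq.~\eqref{eq:drift}, the mean difference is $(4\pm\gamma L)s'$ after $2L$ layers and $(4\mp\gamma L)s'$ after $6L$ layers. One of these is $(4-\gamma L)s'$. Chernoff's bound shows that the pulse survives with probability at most $e^{-\alpha L}$, after decreasing $\alpha=\alpha(a,b)$. There are at most $400L$ pulses to consider. Altogether,
\begin{equation}
\label{eq:success}
\Prob(\text{the filter does not succeed})\le\tfrac12M^{-12}.
\end{equation}

\noindent\textbf{Lemma 4.} \emph{If the filter succeeds and all bad subcells lie among four consecutive ones, then the cell of $W_{k+1}$ is good.}

\emph{Proof.} Consider a solution in the tube that vanishes on the entrance. The input of the filter vanishes on $[-S+s',S-s']$, except possibly on one interval $J$ as in (c). This interval misses at least one of the two intervals in (b). By (a) and (b), all layers of the filter are in state $0$ at the end of the missed interval. From then until position $S/2$, the solution lies below the noise-free response to $\one_J$. By (c), that response vanishes on the last layer. So the solution vanishes on the exit. The input $1$ is treated in the same way. $\square$
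\medskip

If the bad subcells do not lie among four consecutive ones, two of them have disjoint tubes. By Eqs.~\eqref{eq:repeat} and \eqref{eq:success}, a cell of $W_{k+1}$ is bad with probability at most
\[
\tfrac12M^{-12}+(200L)^2M^{-20}\le M^{-12}.
\]
This proves Eq.~\eqref{eq:H1} for $W_{k+1}$.

We also need a conditional version. Fix a strip of width $(q+3)s$ in one copy of $W_k$, and condition on all its marks. Let $\mathcal B_p$ be the event that cells $1,\dots,p$ of $W_{k+1}$ are all bad. Then
\begin{equation}
\label{eq:conditional}
\Prob(\mathcal B_p\mid\text{marks in the strip})\le M^{q-4p}.
\end{equation}
To see this, note that cells of equal parity remain independent under the conditioning. Suppose first that $(q+3)s\le s'$. The strip then meets at most three consecutive tubes of $W'$. By Lemma 4, each cell of $W_{k+1}$ is bad with conditional probability at most $\frac12M^{-12}+200LM^{-10}\le M^{-8}$. This gives the bound $M^{-4p}$.

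Otherwise $q>L\sqrt M-3$, and the strip meets at most $(q+3)/\lambda+3\le q/4$ tubes of $W_{k+1}$. If $p\le q/4$ there is nothing to prove. If not, at least $(p-q/4)/2$ of the cells have equal parity and are unaffected by the conditioning. They are all bad with probability at most $M^{-6(p-q/4)}\le M^{q-4p}$.\\

\noindent\textbf{Errors are proportional to the noise.}
We now prove Eq.~\eqref{eq:H2} for $W_{k+1}$, taking the input $0$ without loss of generality. Suppose that $\mathcal R_p$ occurs for this block, and let $y$ be its global solution. Then $y=0$ on the wires of cells $0$ and $p+1$. These lie in the strip over $A=[-S,(p+2)S)$, and there is an error between them. We claim that one of the following holds.

(A) The filter has a noise mark at a position in $A$.

(B) Some copy of $W_k$, when given the constant input $0$, has an error at a position in $A$.

Suppose that (B) fails, and that $y$ vanishes between the wires on the input of copy $i$. Let $y'$ be the global solution of this copy with input $0$. If $y=1$ between the wires on the output of the copy, then $y'=0$ at that point. Lemma 1 gives a path with $y=1$ down to the input of the copy. This path stays between the wires, a contradiction. By induction on $i$, $y$ vanishes between the wires on the input of the filter.

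Now trace the error backward. Every value $1$ is inherited from an argument of the last update, unless a noise mark created it. The resulting path stays between the wires and cannot reach the input of the filter. It therefore ends at a noise mark, so (A) holds.

For (A), split $A$ into $p+3$ intervals of length $S$. Each contains a noise mark of the filter with probability at most $1200L^2w\le Mw$, and each meets two tubes. The other cells are independent of these marks, so Eq.~\eqref{eq:H1} gives
\begin{align}
\Prob(\text{(A) and }\mathcal B_p)&\le(p+3)\,Mw\,M^{-4(p-2)}\nonumber\\
&=(p+3)\,wM^{9-4p}.\label{eq:A}
\end{align}

In case (B), the error lies in a maximal run of bad cells of that copy. This run is almost surely finite. If its length is $q$, a translate of $\mathcal R_q$ occurs in the copy. The number of choices of the copy and the translate is at most $Mq[(p+3)\lambda+2]\le pqM^2$. Each of these events is determined by a strip of width $(q+3)s$. By Eq.~\eqref{eq:H2} for $W_k$ and Eq.~\eqref{eq:conditional},
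\begin{align*}
\Prob(\text{(B) and }\mathcal B_p)&\le\sum_{q\ge1}pqM^2\,wM^{8-2q}\,M^{q-4p}\\
&\le2p\,wM^{9-4p}.
\end{align*}
Adding the two cases,
\[
\Prob(\mathcal R_p)\le(3p+3)\,wM^{9-4p}\le wM^{8-2p}.
\]

For $W_0$, an error requires a noise mark of its only layer between the two wires. An interval of length $s_0=L$ contains such a mark with probability at most $2Lw\le Mw$. The computation in Eq.~\eqref{eq:A} thus gives Eq.~\eqref{eq:H2} for $W_0$ as well. The induction is complete.\\

\noindent\textbf{Arbitrary length and response time.}
An error at a given time belongs to a run of $q$ bad cells for some $q$, and the run can be placed in $q$ ways. For either input, the stationary error probability of $W_k$ is therefore at most
\[
\sum_{q\ge1}q\,wM^{8-2q}\le M^7w .
\]
Set $K=M^{13}$. For $w>M^{-13}$ we have $Kw>1$, and Eqs.~\eqref{eq:main} and \eqref{eq:response} are trivial. We may thus keep the assumption $w\le M^{-13}$.

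Given $N$, let $k$ be least with $M^k\ge N$, and keep the last $N$ layers of $W_k$. This replaces their input by the correct constant. By monotonicity, the error probability can only decrease, which proves Eq.~\eqref{eq:main}. The timescales lie between $1$ and
\[
s_k\le M^2N^{\ln\lambda/\ln M},\qquad\frac{\ln\lambda}{\ln M}=\frac12+\frac{\ln(100L^2)}{\ln M}.
\]
For large $M$, this exponent is at most $\frac12+\varepsilon$. If instead $K$ is given, taking the largest odd $M$ with $M^{13}\le K$ yields the upper bound in Eq.~\eqref{eq:law}.

It remains to prove Eq.~\eqref{eq:response}. Let $C_k$ be the largest absolute shift in $W_k$. Eq.~\eqref{eq:shifts} gives $C_{k+1}\le M(C_k+2s_k)$. Since $C_0=0$ and $5\lambda\le M$, we obtain $C_k\le3LM^k\le3LMN$. For $t\ge KN$, at least $t/4s_k$ cells of $W_k$ have disjoint tubes lying within the times $(0,t)$. By Eq.~\eqref{eq:H1}, one of them is good except with probability $M^{-3t/s_k}\le e^{-t/s_k}$.

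Suppose that the source is $0$. Let $y$ be the solution of $W_k$ at positive times with input $0$ and all layers initially in state $1$. Let $y'$ be the stationary solution. If $(y,y')=(1,0)$ at the output at time $t$, Lemma 1 gives a path with these values that reaches the input or time $0$. It cannot reach the input, where $y=0$. To reach time $0$, it would have to meet the wire of the good cell, where $y=0$ as well. So $y\le y'$ at the output at time $t$. Finally, $y$ dominates the last $N$ layers run with input $0$ from any initial state. The source $1$ is symmetric. This proves Eq.~\eqref{eq:response} and completes the proof of Theorem 2.

\begin{thebibliography}{99}
\bibitem{NB} G. Nicoletti and D. M. Busiello, Information propagation in multilayer systems with higher-order interactions across timescales, Phys. Rev. X \textbf{14}, 021007 (2024), arXiv:2312.06246.
\bibitem{NBgauss} G. Nicoletti and D. M. Busiello, Information propagation in Gaussian processes on multilayer networks, arXiv:2405.01363.
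\bibitem{NBreview} G. Nicoletti and D. M. Busiello, Stochastic processes with multiple temporal scales: timescale separation and information, arXiv:2509.04946.
\bibitem{Raiola} A. Raiola, G. Nicoletti, and D. M. Busiello, Resolving the backbone of multiscale interactions through mutual information rates, arXiv:2611.12554.
\bibitem{ES} W. S. Evans and L. J. Schulman, Signal propagation and noisy circuits, IEEE Trans. Inf. Theory \textbf{45}, 2367 (1999).
\bibitem{Gray} L. F. Gray, The positive rates problem for attractive nearest neighbor spin systems on $\mathbb Z$, Z. Wahrsch. Verw. Gebiete \textbf{61}, 389 (1982).
\bibitem{GM} M. G{\l}uchowski and G. Menz, Ergodicity criterion for one-sided, one-dimensional IPS with a long-lived state, arXiv:2508.08459; Ergodicity without monotonicity: patch-positive spin systems, arXiv:2611.17861.
\bibitem{Tsirelson} B. S. Cirel'son, Reliable storage of information in a system of locally interacting unreliable elements, in Lecture Notes in Mathematics \textbf{653} (Springer, 1978), p. 15.
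\bibitem{Gacs} P. G\'acs, Reliable cellular automata with self-organization, J. Stat. Phys. \textbf{103}, 45 (2001).
\bibitem{RS} S. Rajagopalan and L. Schulman, A coding theorem for distributed computation, in Proc. 26th ACM Symposium on Theory of Computing (1994), p. 790.
\bibitem{LS} Y. H. Ling and J. Scarlett, Simple coding techniques for many-hop relaying, arXiv:2112.07120.
\bibitem{FH} R. Fan and A. Hilfinger, Characterizing the non-monotonic behavior of mutual information along biochemical reaction cascades, arXiv:2309.10162.
\bibitem{OH} J. A. Owen and J. M. Horowitz, Size limits the sensitivity of kinetic schemes, Nat. Commun. \textbf{14}, 1280 (2023).
\bibitem{Serra} J. Serra, \emph{Image Analysis and Mathematical Morphology} (Academic Press, 1982).
\bibitem{CLW} P. Chen, S.-I. Liu, and J. Wu, A CMOS pulse-shrinking delay element for time interval measurement, IEEE Trans. Circuits Syst. II \textbf{47}, 954 (2000).
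\bibitem{CW} K.-C. Chen and I-H. Wang, On the information velocity over a tandem of erasure channels, arXiv:2604.13588.
\bibitem{Seneta} E. Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd ed. (Springer, 1981), Chap. 3.
\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).
\end{thebibliography}

\end{document}
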